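# A short proof for nonlinear tracking MPC with reference generic terminal ingredients

Claude

*Autonomous unpublished manuscript*

**Abstract—** Köhler, Müller and Allgöwer showed that one solution of a finite set of linear matrix inequalities (LMIs) provides terminal ingredients for a whole class of reference trajectories. If the resulting model predictive control (MPC) scheme is initially feasible, it remains feasible and exponentially stabilizes the tracking error. We give a short, self-contained proof of this result. The setting is a discrete-time system with continuously differentiable dynamics, compact constraints, a positive definite quadratic stage cost, and reachable references that keep a positive distance from the constraint boundary. The step from the linearization to the nonlinear system is reduced to one triangle inequality. It uses no second derivatives, no estimate of the terminal gain, and no continuity of the terminal ingredients in the reference. The LMI vertex test is reduced to minimizing a concave function over a polygon.

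**Index Terms—** Predictive control, trajectory tracking, terminal ingredients, linear matrix inequalities.

## I. Introduction

Stability proofs for MPC commonly rest on a terminal cost and a terminal set [2], [3]. These are usually computed for one setpoint or one trajectory, so a new reference calls for a new design. In [1], Köhler, Müller and Allgöwer replace these repeated designs by a single offline computation. Their main result consists of three implications:

1. Finitely many LMIs imply a Lyapunov inequality for the linearization at every reference point [1, Lemma 2, Prop. 1].
2. This inequality implies the terminal conditions for the nonlinear system [1, Lemma 1].
3. The terminal conditions and initial feasibility imply recursive feasibility and uniform exponential stability [1, Thm. 1].

This paper proves all three from first principles.

### Related work

The second implication goes back to the setpoint design of Chen and Allgöwer [4], compare [2, Sec. 2.5.5]. The proof in [1] inserts a Taylor expansion into the terminal cost, expands the square, and estimates the resulting terms. For this it uses two-sided bounds on the terminal weight, a bound on the gain, a bound on the linearized closed loop, and a second-order bound on the remainder. The outcome is a first limit on the size of the terminal set. A separate argument for the constraints gives a second limit.

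A variant indicated in [1, footnote 4], with reference to [5, Prop. 1], works directly with the higher-order terms. The later paper [6] invokes [1, Lemma 1]. The overview [7, Sec. 3] retains the second derivatives and the two limits.

For the first implication, [1] combines the usual LMI change of variables [8] with three corollaries on multi-convexity over polytopes from [9], compare also [10].

The third implication is classical. It can be based on monotonicity of the value function in the horizon [3], [2, Prop. 2.18]. The exact role of this monotonicity was recently characterized in [11].

### Contribution

The main simplification concerns the second implication and rests on two observations.

- The Lyapunov inequality already bounds the stage cost by the terminal cost. Hence the terminal set confines state *and* input to a ball around the reference, whatever the gain is.
- The next terminal cost plus the stage cost is a squared norm. After taking the square root, the linearization error enters additively, and no cross term appears.

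One radius then settles both terminal conditions. The only quantity to be extracted from the terminal ingredients is an upper bound on the terminal weight.

Both devices have relatives in the literature. A bound on the stage cost yields constraint satisfaction in [6, Prop. 4], for terminal equality constraints. Estimates for the square root of a Lyapunov function are common in robust MPC, compare [1, Prop. 4].

For the first implication we keep the multi-convexity idea of [9], [10]. Since the parameter set is a product of polygons, the theory for general polytopes is not needed. For the third implication we give a compact form of the classical argument and claim no new idea. None of the cited results is used in the proofs. The extensions in [1, Sec. IV] and in the appendices of [1] are not treated.

### Outline

Section II introduces the MPC scheme and proves the closed-loop properties. Section III derives the terminal conditions from the LMIs and states the combined result as Theorem 2. Section IV contains the conclusion. Theorem 1, Lemmas 1 and 2, and Proposition 1 carry the same numbers as their counterparts in [1].

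## II. Reference tracking model predictive control

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|x\|_P^2=x^\top Px$. Stacked column vectors are written $(x,u)$. Inequalities between symmetric matrices refer to the semidefinite order. The interior, closure and vertex set are denoted by $\operatorname{int}$, $\operatorname{cl}$ and $\operatorname{Vert}$.

### B. Setup

The system and its constraints are

$$x(t+1)=f(x(t),u(t)),\qquad (x(t),u(t))\in\mathcal Z, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\mathcal Z$ is compact. Reference points $r=(x_r,u_r)$ lie in a set $\mathcal Z_r\subseteq\operatorname{int}(\mathcal Z)$. Each has a set of permitted successors

$$\mathcal R(r)\subseteq\{(x_r^+,u_r^+)\in\mathcal Z_r \mid x_r^+=f(x_r,u_r)\}.$$

Equality gives all reachable references. Smaller sets describe setpoints or input rate limits.

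**Assumption 1.** For all $t\ge0$, we have $r(t)\in\mathcal Z_r$ and $r(t+1)\in\mathcal R(r(t))$.

### C. Terminal cost and terminal set

Given $Q,R>0$, the stage cost is

$$\ell(x,u,r)=\|(x,u)-r\|_S^2,\qquad S=\operatorname{diag}(Q,R), \tag{2}$$

and we set $\lambda=\lambda_{\min}(S)$. Matrices $P_f(r)=P_f(r)^\top$, $K_f(r)$ and a constant $\alpha>0$ define the terminal cost, controller and set:

$$V_f(x,r)=\|x-x_r\|^2_{P_f(r)},\qquad k_f(x,r)=u_r+K_f(r)(x-x_r),$$

$$\mathcal X_f(r)=\{x\mid V_f(x,r)\le\alpha\}.$$

**Assumption 2.** There are $c_l,c_u>0$ with $c_lI\le P_f(r)\le c_uI$ on $\mathcal Z_r$. Whenever $r\in\mathcal Z_r$, $r^+\in\mathcal R(r)$ and $x\in\mathcal X_f(r)$, the input $u=k_f(x,r)$ satisfies

$$V_f(f(x,u),r^+)+\ell(x,u,r)\le V_f(x,r), \tag{3a}$$

$$(x,u)\in\mathcal Z. \tag{3b}$$

### D. Closed-loop properties

For a horizon $N\ge1$, the problem solved at time $t$ is

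$$\begin{aligned}
V(t)=\min_{u(\cdot|t)}\ &\sum_{k=0}^{N-1}\ell(x(k|t),u(k|t),r(t+k))+V_f(x(N|t),r(t+N))\\
\text{s.t. }\ &x(0|t)=x(t),\quad x(k+1|t)=f(x(k|t),u(k|t)),\\
&(x(k|t),u(k|t))\in\mathcal Z,\quad k=0,\dots,N-1,\\
&x(N|t)\in\mathcal X_f(r(t+N)).
\end{aligned} \tag{4}$$

The first input of any minimizer is applied to (1). As in [1], the minimum is taken to be attained whenever (4) is feasible. For continuous $f$ this is automatic, because the feasible input sequences form a compact set. The tracking error is $e(t)=x(t)-x_r(t)$.

The following theorem is [1, Thm. 1], with the explicit constants

$$\bar V=\alpha+N\max_{z,z'\in\mathcal Z}\|z-z'\|_S^2,\qquad \gamma=\frac{c_u\bar V}{\lambda\alpha}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that (4) is feasible at $t=0$. Then (4) is feasible for all $t\ge0$, the closed loop satisfies the constraints, $\gamma>1$, and*

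$$\|e(t)\|_Q^2\le\gamma\,(1-1/\gamma)^{t-s}\,\|e(s)\|_Q^2,\qquad t\ge s\ge0. \tag{5}$$

*Proof.* A *plan* of length $j\ge0$ is a feasible input sequence for (4) with $j$ in place of $N$. Appending the input $k_f$ to a plan gives a plan of no greater cost. Indeed, (3b) gives the new constraint, and (3a) gives both the terminal constraint and the cost comparison. Hence any plan of length at most $N$ makes (4) feasible, and its cost bounds the optimal value from above. We apply this to two plans.

An optimal plan without its first input is a plan of length $N-1$ at time $t+1$. Thus feasibility persists, the constraints hold, and

$$0\le V(t+1)\le V(t)-\|e(t)\|_Q^2. \tag{6}$$

If $V_f(x(t),r(t))\le\alpha$, the empty sequence is a plan, so $V(t)\le V_f(x(t),r(t))$. If $V_f(x(t),r(t))>\alpha$, we use that every plan of length $N$ costs at most $\bar V$. In both cases,

$$V(t)\le(\bar V/\alpha)\,V_f(x(t),r(t))\le\gamma\|e(t)\|_Q^2. \tag{7}$$

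We have $\bar V>\alpha$, and (3a) forces $c_u\ge\lambda$, so $\gamma>1$. Now (6) and (7) give $V(t+1)\le(1-1/\gamma)V(t)$ and $\|e(t)\|_Q^2\le V(t)\le\gamma\|e(t)\|_Q^2$, which prove (5). ∎

The constant $\gamma$ depends neither on the reference nor on the initial state. The exponential stability is therefore uniform, and it holds on the entire feasible set.

## III. Reference generic terminal ingredients

It remains to establish Assumption 2. Lemma 1 derives it from an inequality for the linearization. Lemma 2 and Proposition 1 derive that inequality from LMIs.

### A. From the linearization to the nonlinear system

Write the Jacobian of $f$ at $r$ as $Df(r)=[A(r)\ \ B(r)]$. Fix $\epsilon>0$ and set $Q_\epsilon=Q+\epsilon I$ and $A_K(r)=A(r)+B(r)K_f(r)$. The design condition of [1] is

$$A_K(r)^\top P_f(r^+)A_K(r)+Q_\epsilon+K_f(r)^\top RK_f(r)\le P_f(r) \tag{8}$$

for all $r\in\mathcal Z_r$ and $r^+\in\mathcal R(r)$.

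**Lemma 1.** *Let $f$ be continuously differentiable and let $\operatorname{cl}(\mathcal Z_r)\subseteq\operatorname{int}(\mathcal Z)$. Suppose that $P_f,K_f$ satisfy (8), and that $c_lI\le P_f(r)\le c_uI$ on $\mathcal Z_r$ with $c_l,c_u>0$. Set $\sigma=\epsilon/(2c_u)$. Then there is a radius $\delta>0$ such that*

$$r+d\in\mathcal Z,\qquad \|f(r+d)-f(r)-Df(r)d\|\le\sigma\sqrt{\lambda/c_u}\,\|d\| \tag{9}$$

*for all $r\in\mathcal Z_r$ and $\|d\|\le\delta$. For any such $\delta$, Assumption 2 holds with every $\alpha\in(0,\lambda\delta^2]$.*

*Proof.* The compact set $\operatorname{cl}(\mathcal Z_r)$ has positive distance from the complement of $\mathcal Z$. The remainder in (9) equals

$$\Phi=\int_0^1\big(Df(r+\tau d)-Df(r)\big)d\;\mathrm d\tau,$$

and $Df$ is uniformly continuous on $\mathcal Z$. Hence $\delta$ exists.

Take $r\in\mathcal Z_r$, $r^+\in\mathcal R(r)$ and $x$ with $v:=V_f(x,r)\le\alpha$. Let $u=k_f(x,r)$, $e=x-x_r$ and $d=(x,u)-r$, so that $Df(r)d=A_K(r)e$. By (8) we have $\epsilon\le c_u$, so $\sigma\le1/2$. Evaluating (8) at $e$ and using $\epsilon\|e\|^2\ge2\sigma v$ gives

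$$\|Df(r)d\|^2_{P_f(r^+)}+\|d\|_S^2\le(1-2\sigma)v\le(1-\sigma)^2v. \tag{10}$$

In particular, $\lambda\|d\|^2\le v\le\lambda\delta^2$, so (9) applies. It yields (3b) and

$$\|\Phi\|_{P_f(r^+)}\le\sigma\sqrt\lambda\,\|d\|\le\sigma\sqrt v.$$

Since $x_r^+=f(r)$, we have $(f(x,u)-x_r^+,\,d)=(Df(r)d,\,d)+(\Phi,\,0)$. The triangle inequality for the norm with weight $\operatorname{diag}(P_f(r^+),S)$ now gives

$$\sqrt{V_f(f(x,u),r^+)+\ell(x,u,r)}\le(1-\sigma)\sqrt v+\sigma\sqrt v=\sqrt v,$$

which is (3a). ∎

**Remark 1.** In [1, Lemma 1], $f$ is twice continuously differentiable, $P_f>0$ and $K_f$ are continuous, and the proof takes $\mathcal Z_r$ to be compact. These hypotheses imply ours.

The inclusion $\mathcal Z_r\subseteq\operatorname{int}(\mathcal Z)$ alone would not suffice. For $f=0$, $\mathcal Z=[-1,1]^2$ and $\mathcal Z_r=(-1,1)^2$, the choice $K_f=0$, $P_f=Q_\epsilon$ satisfies (8). However, for every $\alpha>0$, condition (3b) fails when $x_r$ is close to $1$.

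**Remark 2.** Here and in [1], conditions (3) and (8) are quantified over $r^+\in\mathcal R(r)$. They are void at points without a successor, which no reference visits. Under the hypotheses of [1], one obtains (3b) at those points too by also requiring $\alpha\le c_l\delta^2/(1+\max_r\|K_f(r)\|^2)$, since this gives $\|d\|\le\delta$.

### B. From finitely many LMIs to the linearization

For matrices $A,B,Y$ and symmetric matrices $X,X^+$, define

$$F=\begin{pmatrix}
X&(AX+BY)^\top&XQ_\epsilon^{1/2}&Y^\top R^{1/2}\\
AX+BY&X^+&0&0\\
Q_\epsilon^{1/2}X&0&I_n&0\\
R^{1/2}Y&0&0&I_m
\end{pmatrix}. \tag{11}$$

This is the matrix in [1, (19b)]. We read the $(1,3)$ block printed there with a transpose, as in the continuous-time version in [1, App. C]. The next lemma is the usual Schur complement step [8].

**Lemma 2.** *Let $X(r)>0$ on $\mathcal Z_r$. Suppose that $F\ge0$ for all $r\in\mathcal Z_r$ and $r^+\in\mathcal R(r)$, where $A,B,X,Y$ are evaluated at $r$ and $X^+=X(r^+)$. Then $P_f=X^{-1}$ and $K_f=YX^{-1}$ satisfy (8).*

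*Proof.* For $e\in\mathbb R^n$, put

$$w=\big(P_f(r)e,\ -P_f(r^+)A_Ke,\ -Q_\epsilon^{1/2}e,\ -R^{1/2}K_fe\big),$$

with $A_K$ and $K_f$ evaluated at $r$. The last three blocks of $Fw$ vanish, and the first gives

$$0\le w^\top Fw=e^\top\big(P_f(r)-A_K^\top P_f(r^+)A_K-Q_\epsilon-K_f^\top RK_f\big)e.\qquad∎$$

Following [1], write the Jacobian and the unknowns as affine functions of parameters $\theta=\theta(r)\in\mathbb R^p$:

$$(A,B,X,Y)(\theta)=(A_0,B_0,X_0,Y_0)+\sum_{i=1}^p\theta_i\,(A_i,B_i,X_i,Y_i), \tag{12}$$

with symmetric $X_i$. For the Jacobian this is always possible, since its entries can serve as parameters. Let $F(\theta,\theta^+)$ denote (11) with these matrices and $X^+=X(\theta^+)$.

Choose compact convex polygons $\Pi_i\subset\mathbb R^2$, possibly degenerate, such that

$$(\theta_i(r),\theta_i(r^+))\in\Pi_i\quad\text{for all } r\in\mathcal Z_r,\ r^+\in\mathcal R(r)\cup\{r\}. \tag{13}$$

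Let $\overline\Theta=\{(\theta,\theta^+)\mid(\theta_i,\theta_i^+)\in\Pi_i,\ i=1,\dots,p\}$. Its vertices are the points at which every pair $(\theta_i,\theta_i^+)$ is a vertex of $\Pi_i$.

With symmetric multipliers $\Lambda_i\in\mathbb R^{2n\times2n}$, the LMIs in [1, (20)] read

$$G(\theta,\theta^+):=F(\theta,\theta^+)-\sum_{i=1}^p\theta_i^2\operatorname{diag}(\Lambda_i,0)\ge0,\qquad X(\theta)\ge X_{\min}>0 \tag{14a}$$

for all $(\theta,\theta^+)\in\operatorname{Vert}(\overline\Theta)$, and

$$\Lambda_i\ge0,\qquad \Lambda_i\ge H_i:=\begin{pmatrix}0&(A_iX_i+B_iY_i)^\top\\A_iX_i+B_iY_i&0\end{pmatrix} \tag{14b}$$

for $i=1,\dots,p$. In [1], the condition $X_{\min}>0$ is imposed through the objective $-\log\det X_{\min}$.

**Proposition 1.** *Suppose that (12)–(14) hold. Then $P_f(r)=X(\theta(r))^{-1}$ and $K_f(r)=Y(\theta(r))P_f(r)$ satisfy (8). Moreover, $c_lI\le P_f(r)\le c_uI$ on $\mathcal Z_r$, with $c_u=1/\lambda_{\min}(X_{\min})$ and some $c_l>0$.*

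*Proof.* The affine function $X(\theta)$ is bounded on $\overline\Theta$, and $X(\theta)\ge X_{\min}$ extends from the vertices to their convex hull. Since $(\theta(r),\theta(r))\in\overline\Theta$, the bounds on $P_f$ follow.

Fix a vector $w$ and a point of $\overline\Theta$. If only the pair $(\theta_i,\theta_i^+)$ varies, then

$$w^\top Gw=(\text{affine function})-\theta_i^2\,w^\top\operatorname{diag}(\Lambda_i-H_i,0)\,w,$$

which is concave by (14b). The pair is a convex combination of the vertices of $\Pi_i$, so it can be moved to one of them without increasing $w^\top Gw$. Doing this for $i=1,\dots,p$ leads to a vertex of $\overline\Theta$, where $w^\top Gw\ge0$ by (14a).

Hence $G\ge0$ on $\overline\Theta$. Since $\Lambda_i\ge0$, also $F\ge0$ there, and Lemma 2 applies by (13). ∎

**Remark 3.** In [1], the parameters and their increments are enclosed in compact intervals $\Theta_i$ and $\Omega_i$. The three parameter sets used there correspond to the following polygons:

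- $\Pi_i=\{(a,b)\in\Theta_i^2\mid b-a\in\Omega_i\}$ for [1, (22)];
- $\Pi_i=\Theta_i\times(\Theta_i+\Omega_i)$ for [1, Remark 7];
- $\Pi_i=\{(a,a)\mid a\in\Theta_i\}$ for setpoint tracking.

The case $r^+=r$ in (13) is automatic for these sets as soon as one reference satisfies Assumption 1. Indeed, the mean increment $(\theta_i(r(t))-\theta_i(r(0)))/t$ lies in $\Omega_i$ and tends to zero, so $0\in\Omega_i$.

### C. Overall result and terminal set size

The three implications combine as follows.

**Theorem 2.** *Let $f$ be continuously differentiable, $\mathcal Z$ compact, $\operatorname{cl}(\mathcal Z_r)\subseteq\operatorname{int}(\mathcal Z)$, and $Q,R>0$. Suppose that (12)–(14) hold with some $\epsilon>0$. Take $P_f,K_f,c_u$ from Proposition 1, $\delta$ from Lemma 1, and $\alpha\in(0,\lambda\delta^2]$.*

*Then Assumption 2 holds. For every $N\ge1$ and every reference satisfying Assumption 1, feasibility of (4) at $t=0$ implies feasibility at all times, constraint satisfaction, and the estimate (5), with $\gamma$ independent of the reference.*

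*Proof.* Proposition 1 supplies the hypotheses on $P_f$ and $K_f$ in Lemma 1. That lemma gives Assumption 2, and Theorem 1 gives the remaining claims. ∎

**Remark 4.** Suppose in addition that $Df$ is Lipschitz on $\mathcal Z$ with constant $L>0$. Let $\delta_{\mathcal Z}>0$ be such that the closed balls of this radius around the points of $\mathcal Z_r$ lie in $\mathcal Z$. On these balls $\|\Phi\|\le L\|d\|^2/2$, so (9) holds with $\delta=\min\{\delta_{\mathcal Z},\,2\sigma\sqrt{\lambda/c_u}/L\}$. A valid terminal set size is therefore

$$\alpha=\min\left\{\lambda\,\delta_{\mathcal Z}^2,\ \frac{\lambda^2\epsilon^2\,\lambda_{\min}(X_{\min})^3}{L^2}\right\}.$$

The LMI solution enters this formula only through $X_{\min}$. The value may be much smaller than one found numerically as in [1, Sec. III-C].

## IV. Conclusion

We have reproved the reference generic design of [1], from the vertex LMIs to uniform exponential stability of the initially feasible closed loop. The argument uses concavity on polygons, one test vector, one triangle inequality, and the extension of a plan by the terminal controller. For compact constraints and reachable references bounded away from the constraint boundary, continuous differentiability of the dynamics suffices.

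## References

[1] J. Köhler, M. A. Müller, and F. Allgöwer, "A nonlinear model predictive control framework using reference generic terminal ingredients," *IEEE Trans. Autom. Control*, vol. 65, no. 8, 2020. Numbering refers to the extended version, arXiv:1909.12765.

[2] J. B. Rawlings, D. Q. Mayne, and M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill, 2017.

[3] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, no. 6, pp. 789–814, 2000.

[4] H. Chen and F. Allgöwer, "A quasi-infinite horizon nonlinear model predictive control scheme with guaranteed stability," *Automatica*, vol. 34, no. 10, pp. 1205–1217, 1998.

[5] J. Köhler, M. A. Müller, and F. Allgöwer, "Nonlinear reference tracking: An economic model predictive control perspective," *IEEE Trans. Autom. Control*, vol. 64, no. 1, pp. 254–269, 2019.

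[6] J. Köhler, M. A. Müller, and F. Allgöwer, "A nonlinear tracking model predictive control scheme for dynamic target signals," *Automatica*, vol. 118, 2020, arXiv:1911.03304.

[7] J. Köhler, M. A. Müller, and F. Allgöwer, "Analysis and design of model predictive control frameworks for dynamic operation – An overview," *Annu. Rev. Control*, vol. 57, 2024, arXiv:2307.03004.

[8] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[9] P. Apkarian and H. D. Tuan, "Parameterized LMIs in control theory," *SIAM J. Control Optim.*, vol. 38, no. 4, pp. 1241–1264, 2000.

[10] P. Gahinet, P. Apkarian, and M. Chilali, "Affine parameter-dependent Lyapunov functions and real parametric uncertainty," *IEEE Trans. Autom. Control*, vol. 41, no. 3, pp. 436–442, 1996.

[11] A. Bahari Kordabad, R. Majumdar, S. Soudjani, and A. Taheri, "Rethinking terminal conditions in model predictive control with Lean verification," arXiv:2612.39465, 2026.
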